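# IDENTIFIABILITY IN HYPERSPECTRAL SUPER-RESOLUTION: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kanatsoulis, Fu, Sidiropoulos and Ma gave rank conditions under which coupled tensor factorization recovers a super-resolution image from a hyperspectral image (HSI) and a multispectral image (MSI). Their argument rests on a uniqueness theorem from algebraic geometry. We give a short proof of recovery, uniqueness included, that uses linear algebra and two counts of algebraically independent numbers. It covers all of their rank bounds, with the spatial degradation known or unknown. We assume noiseless data, factors with a joint density, degradation operators of full row rank, at least two MSI bands, and a rank no larger than the number of HSI pixels. The last three conditions are not printed in the conference statement, which is false if any of them is simply dropped.

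*Index Terms*— Hyperspectral imaging, super-resolution, canonical polyadic decomposition, identifiability, algebraic independence

## 1. INTRODUCTION

An HSI records a scene in many bands on a coarse grid, and an MSI records it in a few bands on a fine grid. Kanatsoulis et al. [1] proposed to merge the two by fitting them with canonical polyadic decompositions (CPDs) that share their factors. Their main result [1, Theorem 2] says that, for random factors and a sufficiently small rank, this fit returns the true super-resolution image. A companion result [1, Theorem 3] treats an unknown spatial degradation. Proofs appear in the journal version [2].

Almost all of the difficulty lies in the uniqueness of the CPD of the MSI, which [1, 2] import from Chiantini and Ottaviani [3]. When the rank is much larger than every dimension of the tensor, the uniqueness proofs known to us pass through the geometry of secant varieties.

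In this note we prove the recovery theorems, under the assumptions listed in the abstract, without citing any result on tensors. Set one slab of the tensor aside. A triangular linear system shows that the other slabs retain as many degrees of freedom as their factors have. Any competing decomposition therefore has no parameters left with which to adapt to the last slab. It can fit that slab only if its rank-one matrices span the same space as the true ones, and a second count shows that this space contains no further rank-one matrices. Setting a slab aside is an idea from [4, 5]. Our contribution is the elementary way of carrying it out.

## 2. PROBLEM STATEMENT AND BACKGROUND

For real matrices $A,B,C$ with columns $a_f,b_f,c_f$, $1\le f\le F$, write $[\![A,B,C]\!]=\sum_f a_f\circ b_f\circ c_f$, where $\circ$ is the outer product. The unknown image is $\underline Y_S=[\![A,B,C]\!]\in\mathbb R^{I_M\times J_M\times K_H}$. The data are

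$$\underline Y_H=[\![P_1A,P_2B,C]\!]\in\mathbb R^{I_H\times J_H\times K_H},\qquad \underline Y_M=[\![A,B,P_MC]\!]\in\mathbb R^{I_M\times J_M\times K_M}. \tag{1}$$

Fix $\lambda>0$. When all three operators are known, the estimator of [1] solves

$$\min_{A',B',C'}\ \|\underline Y_H-[\![P_1A',P_2B',C']\!]\|^2+\lambda\|\underline Y_M-[\![A',B',P_MC']\!]\|^2 \tag{2}$$

over matrices with $F$ columns, in the Frobenius norm. When $P_1,P_2$ are unknown, it solves

$$\min_{\tilde A',\tilde B',A',B',C'}\ \|\underline Y_H-[\![\tilde A',\tilde B',C']\!]\|^2+\lambda\|\underline Y_M-[\![A',B',P_MC']\!]\|^2. \tag{3}$$

For a tensor with sorted dimensions $I\ge J\ge K$, every rank admitted in [1] satisfies

$$F\le 2^{\lfloor\log_2(JK)\rfloor-2}\qquad\text{or}\qquad F\le\min\{I,(J-1)(K-1)\}. \tag{4}$$

This condition is imposed on the MSI for (2), and on both images for (3).

**Assumptions.** We assume that $(A,B,C)$ has a joint Lebesgue density, that $P_1,P_2,P_M$ have full row rank, and that $K_M\ge2$. For (2) we also assume $F\le I_HJ_H$. All of these except $K_M\ge2$ are explicit in the journal statement [2, Theorem 3]. Section 4 shows why the conditions missing from [1] cannot be omitted.

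**Geometric Approaches.** The proof in [3] combines Terracini's lemma, a tangency criterion, semicontinuity, and an induction on a four-parameter notion of weak defectivity. It reaches $F\le2^{\lfloor\log_2J\rfloor+\lfloor\log_2K\rfloor-2}$.

The shortest argument we know, and the closest to ours, is that of Bocci, Chiantini and Ottaviani [5, Theorem 6.1 and Corollary 6.2], who extend work of Strassen [4]. They split off one slab and apply the tangency criterion of [3] together with the generalized trisecant lemma [6]. For complex tensors with $K\ge4$, they reach $F\le IJK/(I+J+K-2)-I$. Domanov and De Lathauwer [7] treat the second range in (4) by combining deterministic uniqueness conditions with a dimension count. Casarotti and Mella [8] derive uniqueness from dimensions of secant varieties in a general setting.

**Challenges.** Two issues arise when these results are used for (2) and (3). First, the brevity of [5] depends on the geometric theorems that it quotes. Second, neither of the two bounds just given covers the first range in (4). The bound of [3] misses $F=8$ for size $6\times6\times6$, and that of [5] misses this case as well as $F=16$ for size $8\times8\times8$. The proof below covers all of (4), works directly over $\mathbb R$, and needs no list of small cases.

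## 3. PROPOSED APPROACH

### 3.1. Algebraic Preliminaries

Real numbers are *generic over* a field $\mathbb K\subseteq\mathbb R$ if they satisfy no nonzero polynomial equation with coefficients in $\mathbb K$. A tuple of matrices is *generic* if its entries are jointly generic over $\mathbb Q$. This convention is borrowed from rigidity theory; see, e.g., [9]. Every minor of a generic matrix is nonzero.

A random vector with a density is almost surely generic, because there are countably many nonzero rational polynomials and each vanishes on a null set. Its image under a surjective linear map again has a density. We also use two textbook properties of transcendence degree [10, Ch. VIII, §1].

* **(T1)** If $x_1,\dots,x_n\in\mathbb K(y_1,\dots,y_m)$ are generic over $\mathbb K$, then $m\ge n$. If $m=n$, every $y_i$ is algebraic over $\mathbb K(x_1,\dots,x_n)$.
* **(T2)** If the tuple $(x,z)$ is generic, then $z$ is generic over every subfield of $\mathbb R$ that is an algebraic extension of $\mathbb Q(x)$.

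Given three dimensions, sort them as $I\ge J\ge K$ and put

$$N=(J-1)(K-1),\qquad \rho(I,J,K)=\max\{\min(I,N),\ \lceil N/3\rceil\}.$$

Clearly $\rho\le N$. For $K\ge2$, every integer $F\le JK/4$ satisfies $F\le\rho$. Indeed, $JK/4\le\min(I,N)$ if $K\le4$, while for $K\ge5$,

$$\frac{JK}{4}=\frac N3+1-\frac{(J-4)(K-4)}{12}<\frac N3+1 .$$

Thus, for $K\ge 2$, either condition in (4) implies $F\le\rho$.

**Theorem 1** *Let $I\ge J\ge K\ge2$ and $F\le\rho(I,J,K)$. Let $(A,B,C)$ be generic, of sizes $I\times F$, $J\times F$ and $K\times F$. Then every decomposition $[\![A,B,C]\!]=[\![A',B',C']\!]$ with $F$ columns has the same rank-one terms, up to order.*

The proof occupies Sections 3.2–3.4.

### 3.2. Spans of Rank-One Matrices

**Lemma 1** *Let $W\subseteq\mathbb R^{p\times q}$ be a subspace of codimension at least $n$. For almost all $u_1,v_1,\dots,u_n,v_n$, the matrices $u_fv_f^T$ are linearly independent modulo $W$.*

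*Proof.* Rank-one matrices span $\mathbb R^{p\times q}$, so some choice works. In coordinates on $\mathbb R^{p\times q}/W$, some $n\times n$ minor is therefore a nonzero polynomial in the $u_f,v_f$. It vanishes only on a null set. ∎

The next lemma is the matrix case of the trisecant lemma [6]. We prove it by a parameter count, in the spirit of [7].

**Lemma 2** *Let $J\ge K\ge2$ and $F\le N$, and let $(B,C)$ be generic. If $\sum_f t_fb_fc_f^T$ has rank at most one, then at most one $t_f$ is nonzero. In particular, the $b_fc_f^T$ are linearly independent.*

*Proof.* Suppose that exactly $s\ge2$ coefficients are nonzero. Reorder and scale so that they are $t_1=1,t_2,\dots,t_s$. Since $2\le F\le(J-1)^2$, we have $J\ge3$.

Put $m=\min(s,K)$. The first $m$ columns of the sum form a matrix $uv^T$, where we may take $v(1)\in\{0,1\}$. Hence

$$[t_1b_1,\dots,t_mb_m]\,C(1{:}m,1{:}m)^T=uv^T-\sum_{m<f\le s}t_f\,b_f\,C(1{:}m,f)^T .$$

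Let $\mathbb K=\mathbb Q(C,b_{m+1},\dots,b_F)$. The $Jm$ entries of $b_1,\dots,b_m$ are generic over $\mathbb K$. Since $C(1{:}m,1{:}m)$ is invertible, they lie in the field generated over $\mathbb K$ by $t_2,\dots,t_s$, $u$ and $v(2{:}m)$. By (T1),

$$Jm\le(s-1)+J+(m-1),\qquad\text{that is,}\qquad (J-1)(m-1)\le s-1 .$$

If $m=K$, this contradicts $s\le N$. If $m=s$, it contradicts $J\ge3$. ∎

### 3.3. Degrees of Freedom of a Low-Rank Tensor

Dimension statements like the following are classical, as is the device of distributing the terms among the slabs [4, 11]. We let each group of terms occupy two consecutive slabs, which makes the linearized equations triangular.

**Lemma 3** *Let $J\ge5$, $2\le K\le J$, $p\ge J-1$ and $F\le\lceil N/3\rceil$. If $(A,B,C)$ is generic, of sizes $p\times F$, $J\times F$ and $K\times F$, then some $n=F(p+J+K-2)$ entries of $[\![A,B,C]\!]$ are jointly generic.*

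*Proof.* It suffices to find one point, not necessarily generic, at which the derivative of $(A,B,C)\mapsto[\![A,B,C]\!]$ has a kernel of dimension at most $2F$. Some $n$ entries then form a map $\phi$ whose derivative there is onto, so the image of $\phi$ contains an open set. For every nonzero rational polynomial $q$, the rational polynomial $q\circ\phi$ is then nonzero, and so it does not vanish at any generic point.

*Choice of $C$.* Let $r=\lceil(J-1)/3\rceil\le(J+1)/3$. Then $2r\le J-1$ and $F\le(K-1)r$. Split $\{1,\dots,F\}$ into groups $G_1,\dots,G_{K-1}$ of size at most $r$, and put $G_0=G_K=\emptyset$. With $e_k$ the coordinate vectors, set

$$c_f=e_k+f\,e_{k+1}\qquad(f\in G_k).$$

Let $A_k,B_k$ consist of the columns of $A,B$ indexed by $G_k$, and let $\Gamma_k=\operatorname{Diag}(f:f\in G_k)$.

*Choice of $A$ and $B$.* Fix $1\le k\le K$, and put $x=|G_{k-1}|$ and $y=|G_k|$. Since $2r\le\min(p,J)$, the matrices $[A_k,A_{k-1}]$ and $[B_k,B_{k-1}]$ almost always have full column rank. Consider the spaces

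$$T_k=\{UB_k^T+A_kV^T\},\qquad W_k=\{A_{k-1}MB_{k-1}^T\},$$

where $U,V,M$ are arbitrary. In bases extending those columns, $T_k$ occupies the first $y$ rows and the first $y$ columns, and $W_k$ occupies an $x\times x$ block outside them. Their sum is therefore direct, of codimension $(p-y)(J-y)-x^2$. This is at least $F-x-y$, because

$$(p-y)(J-y)+y-x(x-1)\ \ge\ J(J-1)-r(2J-3)\ \ge\ \frac{(J-1)^2+2}{3}\ \ge\ F .$$

The first inequality holds because the left side is smallest at $p=J-1$ and $x=y=r$. The second uses $r\le(J+1)/3$. By Lemma 1 and Fubini's theorem, we can fix $(A,B)$ so that, for every $k$, the full-rank conditions hold and

$$\text{the } a_fb_f^T \text{ with } f\notin G_{k-1}\cup G_k \text{ are linearly independent modulo } T_k\oplus W_k. \tag{5}$$

*The kernel.* Let $(\dot A,\dot B,\dot C)$ lie in the kernel of the derivative. For $1\le k<K$, let $D_k$ and $E_k$ be the diagonal matrices with entries $\dot C(k,f)$ and $\dot C(k+1,f)$, $f\in G_k$, respectively. Put

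$$Z_k=\dot A_kB_k^T+A_k\dot B_k^T+A_kD_kB_k^T,\qquad Z_k'=\dot A_k\Gamma_kB_k^T+A_k\Gamma_k\dot B_k^T+A_kE_kB_k^T,$$

and $Z_K=Z_0'=0$. Differentiating the $k$th frontal slab $\sum_fC(k,f)a_fb_f^T$ gives

$$Z_k+Z_{k-1}'+\sum_{f\notin G_{k-1}\cup G_k}\dot C(k,f)\,a_fb_f^T=0,\qquad 1\le k\le K. \tag{6}$$

We solve these equations in order. Suppose that $Z'_{k-1}\in W_k$, as is true for $k=1$. Since $Z_k\in T_k$, (5) forces $Z_k$, $Z'_{k-1}$ and all coefficients in the sum in (6) to vanish. If $k<K$, project $Z_k=0$ onto the orthogonal complement of the range of $A_k$. As $B_k$ has full column rank, this gives $\dot A_k=A_kL_k$ for a square matrix $L_k$. Symmetrically, $\dot B_k=B_kR_k^T$. Hence $Z_k'\in W_{k+1}$, and the induction continues.

For $1\le k<K$, the equations $Z_k=Z'_k=0$ now read

$$L_k+R_k+D_k=0,\qquad L_k\Gamma_k+\Gamma_kR_k+E_k=0 .$$

At a position $(f,g)$ with $f\ne g$, they give $R_k(f,g)=-L_k(f,g)$ and $(g-f)L_k(f,g)=0$. So all $L_k$ and $R_k$ are diagonal. Their $2F$ diagonal entries determine $\dot A$, $\dot B$ and all $D_k,E_k$ linearly, and the other entries of $\dot C$ are zero. The kernel thus has dimension at most $2F$. ∎

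### 3.4. Uniqueness from One Spare Slab

*Proof of Theorem 1.* Let $S$ and $S'$ be the spans of the matrices $b_fc_f^T$ and $b_f'c_f'^T$, respectively. Every horizontal slab

$$X_i=\sum_fA(i,f)\,b_fc_f^T$$

lies in $S'$. We claim that $S\subseteq S'$. If $F\le I$, then $A$ has full column rank, the slabs span $S$, and the claim follows.

Let $F>I$. Then $J<F\le\lceil N/3\rceil$. This forces $J\ge5$, since $J\le4$ would give $N/3\le J-1$. Let $\bar A,\bar A'$ be $A,A'$ without their last rows. By Lemma 3 with $p=I-1$, the tensor

$$[\![\bar A,B,C]\!]=[\![\bar A',B',C']\!]$$

has $n=F(I+J+K-3)$ jointly generic entries. Rescale the columns of $B'$ and $C'$, compensating in $A'$, so that their first rows contain only zeros and ones. Outside these two rows, $(\bar A',B',C')$ has exactly $n$ entries. By (T1), they are algebraic over the field generated by the entries of the tensor, and hence over $\mathbb Q(\bar A,B,C)$. By (T2), the last row of $A$ is generic over

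$$\mathbb K=\mathbb Q(\bar A,B,C,B',C').$$

By Gaussian elimination, $S'$ is the common zero set of linear forms $\ell$ with coefficients in $\mathbb K$. Each of them satisfies

$$0=\ell(X_I)=\sum_fA(I,f)\,\ell(b_fc_f^T),\qquad \ell(b_fc_f^T)\in\mathbb K .$$

Genericity of the last row gives $\ell(b_fc_f^T)=0$ for all $f$. This proves the claim.

By Lemma 2, $\dim S=F$. Hence $S'=S$, and the $b_f'c_f'^T$ form a basis of $S$. By Lemma 2 again, they are nonzero multiples of the $b_fc_f^T$ in some order. After permuting and rescaling, $B'=B$ and $C'=C$. Linear independence of the $b_fc_f^T$ then gives $A'=A$. ∎

### 3.5. Identifiability of the Super-Resolution Image

**Theorem 2** *In model (1), let $(A,B,C)$ have a joint density, let $P_1,P_2,P_M$ have full row rank, and let $K_M\ge2$. Suppose that*

$$F\le\min\{\rho(I_M,J_M,K_M),\ I_HJ_H\}.$$

*Then, almost surely, every optimal solution $(A^\star,B^\star,C^\star)$ of (2) satisfies $[\![A^\star,B^\star,C^\star]\!]=\underline Y_S$.*

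The result for unknown spatial degradation is as follows.

**Theorem 3** *Let $\underline Y_H=[\![\tilde A,\tilde B,C]\!]$ and $\underline Y_M=[\![A,B,P_MC]\!]$, where $P_M$ has full row rank and $K_M\ge2$. Let each of $(A,B,C)$ and $(\tilde A,\tilde B,C)$ have a joint density, as is the case in (1) under the assumptions of Section 2. Suppose that*

$$F\le\min\{\rho(I_M,J_M,K_M),\ \rho(I_H,J_H,K_H)\}.$$

*Then, almost surely, every optimal solution of (3) satisfies $[\![A^\star,B^\star,C^\star]\!]=\underline Y_S$.*

In both problems the true factors have zero cost, so every optimal solution fits both images exactly. The factor triple of each image has a density and is therefore almost surely generic. We may permute the terms of $(A^\star,B^\star,C^\star)$ and move scalars between the factors of a term, since neither operation changes the tensors.

*Proof of Theorem 2.* By Theorem 1 for the MSI, we may take $A^\star=A$ and $B^\star=B$. The $k$th band of the HSI then gives

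$$\sum_f\big(C^\star(k,f)-C(k,f)\big)(P_1a_f)(P_2b_f)^T=0 .$$

Since $F\le I_HJ_H$, these rank-one matrices are almost surely independent, by Lemma 1 with $W=0$. Hence $C^\star=C$. ∎

*Proof of Theorem 3.* By Theorem 1 for the HSI, we may take $C^\star=C$. By Theorem 1 for the MSI, the terms $a_f^\star\circ b_f^\star\circ P_Mc_f$ are the terms $a_f\circ b_f\circ P_Mc_f$ in some order. The generic matrix $P_MC$ has at least two rows, so its columns are nonzero and pairwise nonparallel. The order is therefore unchanged, and $a_f^\star\circ b_f^\star=a_f\circ b_f$ for every $f$. ∎

By the comparison in Section 3.1, these theorems include both rank ranges in (4).

## 4. EXAMPLES

Table 1 compares the rank bounds. The last row is the MSI size in the Cuprite experiment of [1]. That experiment uses $F=750$, which lies outside (4) but satisfies the rank conditions of Theorems 2 and 3. We do not claim that $\rho$ is the best known uniqueness bound; the bound of [5] is larger for many sizes.

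Table 1: Largest rank covered by each bound.

| Size | Condition (4) | [3, Thm. 1.1] | [5, Cor. 6.2] | $\rho$ |
|---|---|---|---|---|
| $6\times6\times6$ | 8 | 4 | 7 | 9 |
| $8\times8\times8$ | 16 | 16 | 15 | 17 |
| $600\times512\times8$ | 1024 | 1024 | 1598 | 1193 |
| $614\times512\times6$ | 614 | 512 | 1055 | 852 |

We finish with the conditions omitted in [1]. Some rank condition on the operators is plainly needed, since zero operators give no information. The other two conditions are needed for the following reasons.

**Too few HSI pixels.** Suppose that $I_HJ_H<F\le I_MJ_M$ and $K_M<K_H$. Choose $w\ne0$ with $\sum_fw_f(P_1a_f)(P_2b_f)^T=0$, and $z\ne0$ with $P_Mz=0$. Replacing $C$ by $C+zw^T$ changes neither observed image. It adds $(\sum_fw_f\,a_f\circ b_f)\circ z$ to $\underline Y_S$, and this is almost surely nonzero by Lemma 1. An instance satisfying (4) is a $64\times64\times8$ MSI, an $8\times8\times100$ HSI and $F=128$.

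**A single MSI band.** Let $K_H=2$, $P_M=[1,0]$ and $2\le F\le\min(I_M,J_M)$. After rescaling, the bands of $\underline Y_S$ are almost surely $AB^T$ and $ADB^T$, where $A,B$ have full column rank and $D$ is diagonal with distinct entries.

If $F>J_H$, choose $v\ne0$ with $P_2Bv=0$, and write $D+vv^T=QD^\star Q^T$ with $Q$ orthogonal and $D^\star$ diagonal. The factors $AQ$ and $BQ$, with $D^\star$ in place of $D$, have zero cost in (2). Yet they change the second band by $(Av)(Bv)^T\ne0$. The sizes $I_M=J_M=16$, $I_H=J_H=2$ and $F=4$ satisfy both (4) and $F\le I_HJ_H$.

In (3), recovery fails for every $I_H$ and $J_H$. It suffices to swap two columns of $A$ and the same two columns of $B$, keeping $D$ and the HSI factors fixed.

## 5. CONCLUSION

Under the assumptions of Section 2, the recovery theorems of [1] follow from one triangular linear system and two parameter counts. The proof includes the CPD uniqueness on which they depend, and it covers every rank bound stated there. It uses no tangency criterion, no theory of secant varieties and no computer verification.
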